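# Approaching the Rate–Distortion Limit via Incremental Selection of Additive Codewords

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how close additive quantization can come to the Shannon limit. A standard Gaussian vector in $\mathbb R^n$ is approximated, at a fixed rate, by a sum of codewords, one from each of several codebooks of size $K$. The known guarantee for efficient encoders leaves an excess distortion of order $\log\log K/\log K$, and it has been open whether an efficient encoder can converge polynomially fast. We give an encoder with excess distortion $O(K^{-\alpha})$ for an explicit $\alpha>0$. It yields excess distortion $n^{-\Omega(1)}$ in polynomial time. We also prove that the excess distortion is at least $K^{-O(1)}$ for all codebooks, all encoders and all dimensions. Hence $\Theta(\log(1/\varepsilon))$ bits per codebook are necessary and sufficient to come within $\varepsilon$ of the limit, with or without a constraint on encoding time.

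## 1 Introduction

Vector quantization is a basic step in similarity search, neural audio coding and the compression of language models. These applications need very cheap decoders, and a common choice is to add up one entry from each of several small tables. Product quantization (Jégou et al., 2011), residual quantization (Juang and Gray, 1982) and additive quantization (Babenko and Lempitsky, 2014; Egiazarian et al., 2024) all decode in this way. With random Gaussian tables, such a code is called a sparse regression code.

For a standard Gaussian source and a rate of $R$ nats per coordinate, no quantizer has distortion below $e^{-2R}$. Sparse regression codes approach this limit under exhaustive search (Venkataramanan and Tatikonda, 2017). The efficient encoder of Venkataramanan, Sarkar and Tatikonda (2014) approaches it too, but with a gap of order $\log\log K/\log K$ for tables of size $K$. A gap of $\varepsilon$ then requires tables of size exponential in $1/\varepsilon$. Those authors ask for feasible encoders that converge faster; see also Venkataramanan, Tatikonda and Barron (2019).

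This work answers that question and shows how much improvement is possible. We make three contributions.

1. We give an encoder that selects all codewords gradually, with each round cancelling noise created by the round before. Its distortion has an explicit bound whose error term is polynomial in the number of rounds.
2. We prove that, on spatially coupled Gaussian codebooks, it reaches a gap of $\varepsilon$ with codebook size, dimension and running time all polynomial in $1/\varepsilon$.
3. We prove that polynomially large codebooks are necessary for every additive quantizer. In particular, codebooks of bounded size stay bounded away from the limit, however they are learned.

## 2 Related work

**Compression with linear decoders:** Sparse regression codes originate in channel coding (Joseph and Barron, 2012). Kontoyiannis et al. (2010) and Venkataramanan, Joseph and Tatikonda (2014) studied them for compression. Wu et al. (2023) report empirical gains from message passing encoders. To our knowledge, $\log\log K/\log K$ is the best gap previously proved for an efficient encoder. Shevchenko et al. (2023) find the limits of linear decoders paired with one-layer encoders. Polar lattices approach the Gaussian limit efficiently (Liu et al., 2021), but their decoders are not sums over small codebooks.

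**Spatial coupling:** Our codebooks and the recursion (2) are those of spatially coupled channel codes (Barbier and Krzakala, 2017; Barbier et al., 2016; Rush et al., 2021). Appendix C.2 adapts the threshold saturation arguments of Yedla et al. (2014) and Kudekar et al. (2015). Appendix C.3 uses an area identity in the manner of Bhattad and Narayanan (2007). For binary sources, Aref et al. (2015) give evidence from simulations and the cavity method that coupling also helps compression.

**Incremental algorithms:** Optimization through orthogonal increments is due to Subag (2021) and Montanari (2019). Our update within one codebook is a discrete form of stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022). We use Gaussian conditioning (Bolthausen, 2014) and, like Li and Wei (2022), complete projected Gaussian vectors with fresh noise. The new step is to turn the recursion of a channel decoder into an encoder, and to bound its excess distortion by the channel code's gap to capacity.

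**Converse bounds:** Kudekar and Urbanke (2008) prove that binary generator-matrix codes of bounded degree cannot reach the rate–distortion limit. Our converse is a Gaussian counterpart that allows dense codewords. It rests on a quantitative special case of Cramér's (1936) decomposition theorem, which we prove directly.

## 3 Notions and Problem Setup

**Notations.** Logarithms are natural and $L=\log K$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|X\|_2=(\mathbb E|X|^2)^{1/2}$ for a random vector. The standard basis of $\mathbb R^K$ is $e_1,\dots,e_K$, and $\pi(Y)_k=e^{Y_k}/\sum_je^{Y_j}$ is the softmax map. A vector in $\mathbb R^{mK}$ consists of $m$ *sections* of length $K$, and $\pi$ acts on each separately.

**Problem Setup.** The source is $y\sim\mathcal N(0,I_n)$, and $R>0$ is fixed.

**Definition 3.1.** An *$(n,K,R)$ additive quantizer* consists of codewords $a_{i,k}\in\mathbb R^n$, for $i\le M$ and $k\le K$ with $M\log K\le nR$, and a possibly randomized encoder $y\mapsto(s_1,\dots,s_M)$. Its reconstruction and distortion are
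$$\hat y=\sum_{i=1}^Ma_{i,s_i},\qquad \mathcal D=\frac1n\mathbb E|y-\hat y|^2 .$$
Its *gap* is $\mathcal D-e^{-2R}$.

We address two tasks:

*(i) construction:* obtain a small gap with an efficient encoder;

*(ii) converse:* bound the gap from below for all additive quantizers.

Running time counts arithmetic operations, elementary function evaluations and scalar random draws. The codebooks and a polynomial-size table of constants are stored in advance.

## 4 Approaching the Shannon limit with small codebooks

We first describe two obstacles informally and then state the main result. The proofs are in Appendices A–D.

**The problem of early commitment:** A greedy encoder takes the best of $K$ Gaussian scores from each codebook in turn. The square of that score is about $2L-\log L$, whereas the Shannon limit calls for $2L$. A fraction of order $\log L/L$ is lost in every codebook. To avoid this loss, we keep many choices open at once.

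**The problem of discrete summands:** Near the limit, the indices must be almost uniform and almost independent of each other and of the quantization error. The source is then almost a sum of independent terms, some of them discrete. By Cramér's theorem, a Gaussian has no exact decomposition of this kind.

**The gap is polynomial in the codebook size:** Define
$$\nu=\frac{1-e^{-2R}}R\in(0,2),\qquad 
E(R)=\max_{0<\theta\le1}\Big\{\theta\Big(1-\frac\nu2\Big)-\frac{\theta^2\nu}2\Big\}
=\begin{cases}\dfrac{(2-\nu)^2}{8\nu},&\nu\ge2/3,\\[2mm] 1-\nu,&\nu<2/3.\end{cases}$$
Thus $0<E(R)<1$. At one, two and four bits per coordinate, $E(R)$ is about $0.10$, $0.32$ and $0.64$.

**Theorem 4.1.** *Fix $R>0$.*

*(i) For every $0<\alpha<E(R)$ there is $C=C(R,\alpha)$ with the following property. For all $K\ge2$ and $n\ge K^{15}$, some $(n,K,R)$ additive quantizer has encoding time at most $CK^4n^2$ and*
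$$\mathcal D\le e^{-2R}+CK^{-\alpha}.$$

*(ii) There is $C'=C'(R)$ such that, for all $n\ge1$ and $K\ge2$, every $(n,K,R)$ additive quantizer has*
$$\mathcal D\ge e^{-2R}+K^{-C'}.$$

Taking $K=\lfloor n^{1/15}\rfloor$ in (i) gives a gap of $O(n^{-\alpha/15})$ in time $O(n^{7/3})$. The earlier polynomial-time guarantee is $O(\log\log n/\log n)$. Together, the two parts show that the least $\log K$ permitting a gap of $\varepsilon$ is $\Theta_R(\log(1/\varepsilon))$.

## 5 Encoding by incremental selection

**The codebooks:** Fix $D\in(0,1)$ and integers $w,N,m,d$, and put $W=(1-D)/w$. Split the source into blocks $y_r\in\mathbb R^d$, $1\le r\le N+w-1$. There are $N$ groups of $m$ codebooks, indexed by $1\le c\le N$. Write $r\sim c$ if $c\le r\le c+w-1$.

For each $r\sim c$, draw $G_{rc}\in\mathbb R^{d\times mK}$ with independent standard Gaussian entries. A selection in group $c$ is a vector $x_c\in\{e_1,\dots,e_K\}^m$. Let $\bar x$ have all entries equal to $1/K$. The decoder is
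$$\hat y_r=\sqrt{W/m}\sum_{c\sim r}G_{rc}(x_c-\bar x).\tag{1}$$
This is a sparse regression code with centered codebooks. It has $M=Nm$ and rate at most $R_0:=mL/d$.

**The schedule:** Let $Y_\rho=\rho e_S+\sqrt\rho Z$, where $S$ is uniform on $\{1,\dots,K\}$ and $Z\sim\mathcal N(0,I_K)$ is independent of $S$. The posterior of $S$ is $\pi(Y_\rho)$, so the minimum mean square error for $e_S$ is
$$\mu(\rho)=1-\mathbb E|\pi(Y_\rho)|^2 .$$
Starting from $\rho_c^0=0$, define
$$\phi_r^t=D+W\sum_{c\sim r}\mu(\rho_c^t),\qquad 
\rho_c^{t+1}=\frac{dW}m\sum_{r\sim c}\frac1{\phi_r^t}.\tag{2}$$
Since $\mu$ is nonincreasing, induction shows that $\rho_c^t$ is nondecreasing in $t$ and $\phi_r^t\in[D,1]$ is nonincreasing. Put $\beta_r^0=1/\phi_r^0$ and, for $t\ge1$,
$$\beta_r^t=\frac1{\phi_r^t}-\frac1{\phi_r^{t-1}},\qquad \eta_r^t=\phi_r^{t-1}-\phi_r^t .$$
Then $\rho_c^{t+1}-\rho_c^t=(dW/m)\sum_{r\sim c}\beta_r^t$.

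The encoder keeps a probability vector for each codebook. Its first round moves the reconstruction toward $y$, and each later round moves it against the most recent noise.

---

**Algorithm 1: Incremental selection**

**input:** the source $y$, the matrices $G_{rc}$, the schedule, and $T\ge1$.

Set $p_r^0=y_r$, $Y_c^0=0$ and $x_c^0=\bar x$.

**for** $t=0$ **to** $T$, and for all $r\sim c$:

1. Set $u_r^t=p_r^t/|p_r^t|$. If $p_r^t=0$, take any unit vector orthogonal to $u_r^0,\dots,u_r^{t-1}$. Let $Q_r^t$ project onto $\{u_r^0,\dots,u_r^t\}^\perp$, and let $P_c^t$ project onto $\{\Delta_c^1,\dots,\Delta_c^t\}^\perp$.
2. With fresh standard Gaussian vectors $g_{rc}^t$, set
$$\zeta_{rc}^t=P_c^tG_{rc}^\top u_r^t+(I-P_c^t)g_{rc}^t .$$
3. Draw $\sigma_c^t\in\{e_1,\dots,e_K\}^m$ afresh, sampling each section independently from the corresponding section of $x_c^t$. If $t=T$, set $x_c^{T+1}=\sigma_c^T$. Otherwise set $x_c^{t+1}=\pi(Y_c^{t+1})$, where
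$$Y_c^{t+1}=Y_c^t+(\rho_c^{t+1}-\rho_c^t)\sigma_c^t+\sum_{r\sim c}\sqrt{dW\beta_r^t/m}\;\zeta_{rc}^t .$$
4. Set $\Delta_c^{t+1}=x_c^{t+1}-x_c^t$ and
$$p_r^{t+1}=-\sqrt{W/m}\sum_{c\sim r}Q_r^tG_{rc}P_c^t\Delta_c^{t+1}.$$

**output:** the selections $x_c^{T+1}$.

---

The next theorem bounds the distortion in terms of the schedule. Its expectation is over the source, the matrices and the encoder's randomness.

**Theorem 5.1.** *Suppose $d\ge T+2$. For a universal constant $C_0$ and every $r$,*
$$\frac{\|y_r-\hat y_r\|_2}{\sqrt d}\le\sqrt{D_r}+C_0\sqrt{\frac{wT^3(K+d/m)}d},$$
*where*
$$D_r=\Big(1-\sqrt{\beta_r^0}\,(\phi_r^1-D)\Big)^2+\sum_{t=1}^{T-1}\Big(\sqrt{\eta_r^t}-\sqrt{\beta_r^t}\,(\phi_r^{t+1}-D)\Big)^2+\phi_r^{T-1}-D.\tag{3}$$

If $\phi_r^t$ descends from $1$ to $D$ in small steps, then (3) is close to $D^2+\int_D^1D^2\phi^{-2}\,d\phi=D$. We choose $R_0$ just below $\frac12\log(1/D)$. The positive margin makes the descent complete, and its small size forces the steps to be small on average.

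**Theorem 5.2.** *Fix $0<\alpha<E(R)$ and let $\varepsilon=K^{-\alpha}$. Suppose $R_0\in[R-\varepsilon,R]$, and set*
$$D=e^{-2R_0-3\varepsilon},\quad w=\lceil2/(D\varepsilon)\rceil,\quad N=\lceil w/\varepsilon\rceil,\quad T=w(N+w)+1 .$$
*For all $K$ sufficiently large in terms of $R$ and $\alpha$, the average of $D_r$ over $r$ is at most $D+O_{R,\alpha}(\varepsilon)$.*

## 6 Conclusions and discussions

At every fixed rate, the best gap of additive quantization lies between two inverse powers of the codebook size, and an efficient encoder attains a polynomial gap.

The construction extends beyond Gaussian data. Appendix B uses the source only through $\mathbb E(|y_r|-\sqrt d)^2\le2$, which also holds for a uniform point on the sphere of radius $\sqrt n$. After a uniformly random rotation of the codebooks, the distortion bound in Theorem 4.1(i) therefore holds in expectation for each fixed vector on that sphere.

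The exponents in the two parts of Theorem 4.1 do not match, and we leave the exact exponent open. The condition $n\ge K^{15}$ is not optimized, and we make no claim about performance at the sizes used in practice.

## Appendix A: A single codebook

**Lemma A.1.** *Let $Y$ have the law of $Y_\rho$, and let $\tau\ge0$. Given $Y$, draw $S'\sim\pi(Y)$ and an independent $Z'\sim\mathcal N(0,I_K)$. Then $Y'=Y+\tau e_{S'}+\sqrt\tau Z'$ has the law of $Y_{\rho+\tau}$, and*
$$\mathbb E[\pi(Y')\mid Y]=\pi(Y),\qquad \mathbb E|\pi(Y')-\pi(Y)|^2=\mu(\rho)-\mu(\rho+\tau).$$

*Proof.* The pair $(S',Y)$ has the law of $(S,Y_\rho)$, and $Y'-Y$ is a second observation of $S'$ with independent noise. This gives the law of $Y'$. By Bayes' rule, the posterior of $S'$ given $(Y,Y')$ is $\pi(Y')$. The identities follow from the tower property and the orthogonality of martingale increments. ∎

Let $H(\rho)$ be the conditional entropy of $S$ given $Y_\rho$. The I-MMSE identity of Guo et al. (2005) states that $\frac d{d\rho}I(S;Y_\rho)=\mu(\rho)/2$. Since $H(0)=L$ and $H(\infty)=0$,
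$$\int_\rho^\infty\mu=2H(\rho),\qquad\int_0^\infty\mu=2L.\tag{4}$$

**Lemma A.2.** *We have $H(\rho)\le(L-\rho/2)_++J(\rho)$, where*
$$J(\rho)=\inf_{0<\theta\le1}\theta^{-1}\exp\big(-\theta|L-\rho/2|+\theta^2\rho/2\big).$$

*Proof.* By symmetry, condition on $S=1$. Jensen's inequality in the other coordinates of $Y=Y_\rho$ gives
$$H(\rho)=\mathbb E\log\Big(1+\sum_{k\ge2}e^{Y_k-Y_1}\Big)\le\mathbb E\log(1+e^U),\qquad U\sim\mathcal N(L-\rho/2,\rho).$$
If $L\le\rho/2$, use $\log(1+e^U)\le e^{\theta U}/\theta$. Otherwise use $\log(1+e^U)\le U+e^{-\theta U}/\theta$. ∎

## Appendix B: Proof of Theorem 5.1

In this appendix, $O(a)$ denotes a random scalar or vector whose $L^2$ norm is at most a universal constant times $a$.

### B.1 The law of the iterates

**Lemma B.1.** *Suppose independent standard Gaussian matrices are accessed through queries $Gv$ or $G^\top u$, each chosen from earlier answers and independent auxiliary randomness. For each matrix, let $Q$ and $P$ project onto the orthogonal complements of its earlier vectors $u$ and $v$, respectively. Given the history, the matrices $QGP$ are independent and distributed as $QG'P$, with $G'$ fresh standard Gaussian matrices.*

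*Proof.* Induct on the queries. Beyond what is already known, a new answer reveals an orthogonal projection of the isotropic Gaussian $QGP$. The complementary projection is independent of it and equals the updated $QGP$. ∎

Let $\mathcal F_t$ be the history before step 2 of round $t$. It includes $y$, the earlier random draws, the products $G_{rc}^\top u_r^\tau$ for $\tau<t$, and the products $G_{rc}\Delta_c^\tau$ for $\tau\le t$.

The vector $u_r^t$ is orthogonal to its predecessors. By Lemma B.1, given $\mathcal F_t$, the vectors $\zeta_{rc}^t$ are therefore independent and exactly standard Gaussian. Lemma A.1 now gives two facts.

- **(F1)** The $m$ sections of group $c$, together with their driving noises, evolve independently with a common law. Each section of $Y_c^t$ has the law of $Y_{\rho_c^t}$.
- **(F2)** Given $\mathcal F_t$, the sections of $\Delta_c^{t+1}$ are independent and centered, with second moment at most $1$. Hence $\Delta_c^{t+1}$ has conditional covariance at most $I$. Each section has squared norm at most $2$ and unconditional second moment $q_c^{t+1}:=\mu(\rho_c^t)-\mu(\rho_c^{t+1})$.

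For the last round, we read $\mu(\rho_c^{T+1})$ as $0$ and $\phi_r^{T+1}$ as $D$. Then (F2) holds for $t=T$ as well, and $W\sum_{c\sim r}q_c^{t+1}=\eta_r^{t+1}$ for all $t\le T$.

### B.2 One round

Fix $r\sim c$ and drop these subscripts. Write $P=P^t$, $\Delta=\Delta^{t+1}$ and $Q^{-1}=I$. Decompose
$$G=B+u^t(u^t)^\top GP+Q^tGP,\qquad B=G(I-P)+(I-Q^{t-1})GP .$$
The matrix $B$ is $\mathcal F_t$-measurable. Its two summands are Frobenius-orthogonal and have rank at most $t$. By (F2) and the standard bound $\mathbb E\|G\|^2\le3(d+mK)$,
$$\mathbb E|B\Delta|^2\le\mathbb E\|B\|_F^2\le6T(d+mK).$$

For the second term,
$$(u^t)^\top GP\Delta=\langle\zeta^t,\Delta\rangle-\langle(I-P)\zeta^t,\Delta\rangle .$$
The last inner product is $O(\sqrt{Tm})$, because $I-P$ has rank at most $T$ and $|\Delta|^2\le2m$.

By (F1), $\langle\zeta^t,\Delta\rangle$ is a sum of $m$ i.i.d. terms, each with second moment at most $2K$. The softmax map satisfies $\operatorname{div}\pi=1-|\pi|^2$, so Gaussian integration by parts gives
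$$\mathbb E\langle\zeta^t,\Delta\rangle=m\sqrt{dW\beta_r^t/m}\;\mu(\rho_c^{t+1}).$$
For $t=T$, both sides are zero.

Multiply the decomposition of $G\Delta$ by $\sqrt{W/m}$ and sum over the at most $w$ groups $c\sim r$. With $\kappa=\sqrt{wT(K+d/m)}$, we obtain
$$\sqrt{W/m}\sum_{c\sim r}G_{rc}\Delta_c^{t+1}=b_r^tu_r^t-p_r^{t+1}+O(\kappa),\qquad b_r^t=\sqrt{d\beta_r^t}\,(\phi_r^{t+1}-D).\tag{5}$$

Next we find the length of $p_r^{t+1}$. By Lemma B.1, applied just before step 4, its conditional law is that of $v\chi$. Here $\chi^2$ is chi-squared with $d-t-1$ degrees of freedom, and
$$v^2=\frac Wm\sum_{c\sim r}|P_c^t\Delta_c^{t+1}|^2\le2 .$$
We have $\chi=\sqrt d+O(\sqrt T)$. By (F1) and (F2),
$$\mathbb E|(I-P)\Delta|^2\le T,\qquad 
\mathbb E\Big(|\Delta|-\sqrt{mq_c^{t+1}}\Big)^2\le\frac{\operatorname{Var}(|\Delta|^2)}{mq_c^{t+1}}\le2 .$$
If $q_c^{t+1}=0$, then $\Delta=0$ and the second expectation vanishes. The triangle inequality gives $v=\sqrt{\eta_r^{t+1}}+O(\sqrt{T/m})$, and so
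$$|p_r^{t+1}|=\sqrt{d\eta_r^{t+1}}+O(\kappa).\tag{6}$$

### B.3 Summing the rounds

Sum (5) over $0\le t\le T$. Using (1), $y_r=p_r^0$ and $p_r^t=|p_r^t|u_r^t$, we get
$$y_r-\hat y_r=\sum_{t=0}^{T+1}\big(|p_r^t|-b_r^t\big)u_r^t+O(T\kappa).$$
Here $b_r^T=b_r^{T+1}=0$, and $u_r^{T+1}$ is defined as in step 1.

Substitute (6) and $|y_r|=\sqrt d+O(1)$, at a further cost of $O(T\kappa)$. The vectors $u_r^t$ are orthonormal, and $\eta_r^T+\eta_r^{T+1}=\phi_r^{T-1}-D$. The resulting sum therefore has squared norm exactly $dD_r$. ∎

## Appendix C: Proofs of Theorem 5.2 and of (i) in Theorem 4.1

Constants in this appendix depend only on $R$ and $\alpha$, and $K$ is large.

### C.1 Preliminary estimates

Put $\lambda=(1-D)L/R_0$ and $f(z)=(1-D)\mu(\lambda z)$. Then (2) becomes
$$\phi_r^{t+1}-D=\frac1w\sum_{c\sim r}f\Big(\frac1w\sum_{r'\sim c}\frac1{\phi_{r'}^t}\Big).\tag{7}$$
Let $j(z)=2R_0J(\lambda z)/L$. By (4) and Lemma A.2,
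$$\int_0^\infty f=2R_0,\qquad\int_z^\infty f\le\big(2R_0-(1-D)z\big)_++j(z).\tag{8}$$

There is a constant $\gamma>0$ such that, for large $K$:

- **(a)** $(1-D)(1+\gamma)\le2R_0\le(1-D)(1/D-2\gamma)$;
- **(b)** $j\le\varepsilon$ on $[1,1+\gamma]$ and at $1/D-2\gamma$;
- **(c)** $j=O(L^{-1/2})$ on $[1,1/D]$.

To see this, note that $\lambda/L\to\nu$ and $\lambda/(DL)\to\nu':=\nu e^{2R}$, where $\nu<2<\nu'$. This gives (a).

By the definition of $E(R)$, $J(\nu L)=O(K^{-E(R)})$. At $\nu'L$, the choice $\theta=\frac12-\frac1{\nu'}$ gives the exponent $\frac14(\nu'/2+2/\nu'-2)$. Since $\nu\nu'/4=(\sinh R/R)^2>1$, we have $\nu'/2>2/\nu>1$. This exponent therefore exceeds $\frac14(2/\nu+\nu/2-2)\ge E(R)$. For fixed $\theta$, the exponent is continuous in $\rho/L$, so (b) follows from $\alpha<E(R)$. For (c), take $\theta=L^{-1/2}$.

By (8), (a) and (b), both $\int_{1/D-2\gamma}^\infty f$ and $\int_0^{1+\gamma}(1-D-f)$ are at most $\varepsilon$. Since $f$ is nonincreasing with values in $[0,1-D]$,
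$$\int_{1/D-\gamma}^\infty f\le\varepsilon,\qquad f(1/D-\gamma)\le\frac\varepsilon\gamma,\qquad1-D-f(1+\gamma/2)\le\frac{2\varepsilon}\gamma.\tag{9}$$

Define
$$V(z)=\int_z^{1/D}\Big(\frac1u-D-f(u)\Big)du,\qquad\psi(x)=x-1-\log x .$$
Equation (8) and $\log(1/D)=2R_0+3\varepsilon$ give
$$V(z)\ge\min\{\psi(Dz),\ \psi(z)+3\varepsilon\}-j(z).$$
The function $\psi$ is nonnegative and vanishes only at $1$. Using (b) for $z\le1+\gamma$ and (c) for larger $z$, we conclude that
$$V(z)\ge2\varepsilon\qquad\text{for }1\le z\le1/D-\gamma.\tag{10}$$

### C.2 The descent is complete

The sum $\sum_r\phi_r^t$ can decrease by less than $N+w$ in total. Hence some $t\le T-1$ satisfies $\max_r\eta_r^{t+1}\le1/w$. For this $t$, put $\xi_r=\phi_r^t-D$, extended by zero to all $r\in\mathbb Z$. By (7) and $f\ge0$,
$$\xi_r\le\frac1w\sum_{i=0}^{w-1}f\Big(\frac1w\sum_{k=0}^{w-1}\frac1{D+\xi_{r-i+k}}\Big)+\frac1w\qquad(r\in\mathbb Z).\tag{11}$$
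The right side is nondecreasing in $\xi$ and commutes with shifts. So the running maximum $\tilde\xi_r=\max_{r'\le r}\xi_{r'}$, which is a supremum of shifts of $\xi$, also satisfies (11).

Let $g_r=1/(D+\tilde\xi_r)$ and $z_c=w^{-1}\sum_{k=0}^{w-1}g_{c+k}$. Both sequences decrease from $1/D$ to $z_*:=1/\max_r\phi_r^t\ge1$, and $z_{c-1}-z_c\le1/(Dw)$. Multiply (11) for $\tilde\xi$ by $g_{r-1}-g_r\ge0$ and sum over $r$:
$$\sum_r(g_{r-1}-g_r)\Big(\frac1{g_r}-D\Big)\le\sum_c(z_{c-1}-z_c)f(z_c)+\frac1{Dw}.$$

Both sums are upper Riemann sums of nonincreasing functions on $[z_*,1/D]$. The left one is at least its integral. The right one exceeds its integral by at most its mesh $1/(Dw)$, because $0\le f\le1$. Thus $V(z_*)\le2/(Dw)\le\varepsilon$, and (10) forces $z_*>1/D-\gamma$.

Every argument of $f$ in (11) is at least $z_*$. By (9) and monotonicity in time,
$$\phi_r^{T-1}-D=O(\varepsilon)\quad\text{for all }r,\qquad\rho_c^T\ge\lambda(1/D-\gamma)\quad\text{for all }c.\tag{12}$$

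### C.3 The steps are small on average

By (4) and the monotonicity of $\mu$, each group satisfies
$$2L\le\sum_{t=0}^{T-1}(\rho_c^{t+1}-\rho_c^t)\mu(\rho_c^t)+\int_{\rho_c^T}^\infty\mu .$$
Multiply by $m/d$ and sum over $c$. By (2), (9) and (12),
$$2R_0N\le\sum_r\sum_{t=0}^{T-1}\beta_r^t(\phi_r^t-D)+N\varepsilon.\tag{13}$$
The inner sum equals
$$1-\frac D{\phi_r^{T-1}}+\sum_{t=1}^{T-1}\frac{\eta_r^t}{\phi_r^{t-1}} .$$
Apply $x\le-\log(1-x)-x^2/2$ with $x=\eta_r^t/\phi_r^{t-1}\ge\eta_r^t$. The logarithms telescope, so by (12) the inner sum is at most
$$\log(1/D)-\frac12\sum_{t=1}^{T-1}(\eta_r^t)^2+O(\varepsilon).$$
Insert this into (13). Since $\log(1/D)=2R_0+3\varepsilon$, $w\le N\varepsilon$ and $\eta_r^T=O(\varepsilon)$, we obtain
$$\sum_r\sum_{t=1}^T(\eta_r^t)^2=O(N\varepsilon).\tag{14}$$

### C.4 Proof of Theorem 5.2

Drop the subscript $r$ from $\phi$, $\beta$ and $\eta$. Since $\eta^t=\beta^t\phi^t\phi^{t-1}$, the $t$-th summand of (3) equals
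$$\beta^t\Big(D+\sqrt{\phi^t\phi^{t-1}}-\phi^{t+1}\Big)^2\le\beta^t\big(D+\eta^t+\eta^{t+1}\big)^2 .$$
Likewise, the first term of (3) is at most $\beta^0(D+1-\phi^1)^2$. We have $\sum_{t=0}^{T-1}\beta^t\le1/D$, and $\beta^t\le\eta^t/D^2$ for $t\ge1$. Together with (12), this gives
$$D_r\le D+O\Big(\varepsilon+(1-\phi_r^1)+\sum_{t=1}^T(\eta_r^t)^2\Big).$$

For $w\le r\le N$, we have $\phi_r^0\ge1-1/K$. By (7) and the last bound in (9), $1-\phi_r^1=O(\varepsilon)$ whenever $2w-1\le r\le N-w+1$. There are at most $4w\le4N\varepsilon$ other blocks. Averaging over $r$ and applying (14) proves the theorem. ∎

### C.5 Proof of (i) in Theorem 4.1

Bounded values of $K$ are covered by using zero codewords and enlarging $C$.

For large $K$, Theorem 5.2 has $w=O(\varepsilon^{-1})$, $N=O(\varepsilon^{-2})$ and $T=O(\varepsilon^{-3})$. Its proof uses the value of $w$ only through $2/(D\varepsilon)\le w=O(\varepsilon^{-1})$. We may therefore fix $w=\lceil3e^{2R}/\varepsilon\rceil$, and with it $N$ and $T$, before choosing
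$$d=\Big\lfloor\frac n{N+w-1}\Big\rfloor,\qquad m=\Big\lfloor\frac{Rd}L\Big\rfloor .$$
Since $n\ge K^{15}\ge K\varepsilon^{-14}$, we have $d=\Omega(K\varepsilon^{-12})$. Thus $R_0\in[R-\varepsilon,R]$, $d\ge T+2$, and the error term in Theorem 5.1 is $O(\varepsilon)$.

Reconstruct the leftover coordinates by zero, which adds at most $1/d$ to the distortion. Theorems 5.1 and 5.2 then bound the expected distortion by $e^{-2R}+O(\varepsilon)$. Some realization of the matrices attains this bound.

Each round costs $O(nMK)$ operations, including the Gram–Schmidt projections, because $T\le d$. There are $O(K^3)$ rounds and $M=O(n)$. ∎

## Appendix D: Proof of (ii) in Theorem 4.1

We begin with a statement in one dimension.

**Lemma D.1.** *Let $Z\sim\mathcal N(0,1)$ and $S\in\{1,\dots,K\}$ have any joint law. Let $v_1,\dots,v_K$ be real numbers with $\max_kv_k-\min_kv_k\ge\ell>0$, and put $X=Z-v_S$. Then*
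$$L-H(S\mid X)\ge\tfrac14K^{-32-768L/\ell^2}.$$

*Proof.* The bound increases with $\ell$, so we may assume that the range is exactly $\ell$. Let $\Lambda(z)=K^{-1}\sum_ke^{zv_k}$ and $\varrho=16L/\ell$.

We claim that $\Lambda$ has a complex zero $z_0$ with $|z_0|<\varrho$. The product $\Lambda(z)\Lambda(-z)$ is even, so it equals $\Phi(z^2)$ for an entire function $\Phi$, and $|\Phi(z^2)|\le e^{\ell|z|}$. If the claim fails, then $U=16L-\log|\Phi|$ is nonnegative and harmonic on the open disc of radius $\varrho^2$, with $U(0)=16L$. Harnack's inequality gives
$$U(\varrho^2/16)\ge\tfrac{15}{17}\cdot16L>14L .$$
However, the two extreme values of $v_k$ give $\Phi(\varrho^2/16)\ge K^{-2}e^{\ell\varrho/4}=e^{2L}$. Hence $U(\varrho^2/16)\le14L$, a contradiction.

Let $\mathsf P$ be the law of $(S,X)$, and let $\mathsf Q$ be the product of the uniform law and the law of $X$. Then $\mathrm{KL}(\mathsf P\|\mathsf Q)=L-H(S\mid X)$. The function $F(k,x)=e^{z_0(x+v_k)}$ satisfies
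$$\mathbb E_{\mathsf Q}F=0,\qquad|\mathbb E_{\mathsf P}F|\ge e^{-|z_0|^2/2}.$$
Since $|X+v_k-Z|\le\ell$ for all $k$, the $L^2$ norm of $F$ under either law is at most $e^{|z_0|\ell+|z_0|^2}$.

By Cauchy–Schwarz and the inequality $\int(\sqrt{d\mathsf P}-\sqrt{d\mathsf Q})^2\le\mathrm{KL}(\mathsf P\|\mathsf Q)$,
$$e^{-|z_0|^2/2}\le2e^{|z_0|\ell+|z_0|^2}\sqrt{\mathrm{KL}(\mathsf P\|\mathsf Q)} .$$
Substituting $|z_0|\le16L/\ell$ finishes the proof. ∎

Now take any $(n,K,R)$ additive quantizer, and put $\omega=(1-e^{-2R})/2$. If $\mathcal D>1-\omega$, the gap exceeds $\omega$ and we are done. Assume therefore that $\mathcal D\le1-\omega$.

**Entropy of the indices.** Let $\xi=y-\hat y$ and $\delta=R-\frac12\log(1/\mathcal D)$. Write $h$ for differential entropy. Since $h(\xi\mid s)=h(y\mid s)\ge h(y)-H(s)$,
$$H(s\mid\xi)=H(s)+h(\xi\mid s)-h(\xi)\ge h(y)-h(\xi)\ge\frac n2\log\frac1{\mathcal D}.$$
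The last step holds because the Gaussian maximizes entropy at a given second moment. By the chain rule, for any ordering of the codebooks,
$$\sum_{i=1}^M\big[L-H(s_i\mid\xi,s_{i+1},\dots,s_M)\big]\le n\delta.\tag{15}$$
Every summand is nonnegative.

**Choosing the ordering.** Set $\ell=\omega\sqrt L/(6R)$ and $F_0=\{0\}$. Suppose some unused codebook has two words whose difference is at distance at least $\ell$ from $F_{i-1}$. Number this codebook $i$. Let $u_i$ be the unit vector along the component of that difference orthogonal to $F_{i-1}$, and put
$$F_i=F_{i-1}+\operatorname{span}(a_{i,1},\dots,a_{i,K}).$$
When no such codebook remains, say after $b$ steps, number the others arbitrarily.

Let $\Pi$ project onto $F_b^\perp$. Every projected codebook has diameter below $\ell$. The usual bound on a maximum of $K$ Gaussians gives
$$\mathbb E\langle y,\Pi\hat y\rangle\le\sum_{i=1}^M\mathbb E\max_k\langle y,\Pi(a_{i,k}-a_{i,1})\rangle\le M\ell\sqrt{2L}\le\frac{n\omega}4 .$$
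Consequently,
$$n(1-\omega)\ge\mathbb E|\Pi(y-\hat y)|^2\ge n-\dim F_b-\frac{n\omega}2 .$$
Since $\dim F_b\le bK$, we obtain $b\ge n\omega/(2K)$.

**Adding the losses.** For $i\le b$, the vector $u_i$ is orthogonal to codebooks $1,\dots,i-1$. Therefore
$$X_i:=\langle u_i,y\rangle-\langle u_i,a_{i,s_i}\rangle=\Big\langle u_i,\ \xi+\sum_{i'>i}a_{i',s_{i'}}\Big\rangle$$
is a function of $(\xi,s_{i+1},\dots,s_M)$. The $i$-th summand of (15) is thus at least $L-H(s_i\mid X_i)$.

The vector $u_i$ depends only on the codebooks, so $\langle u_i,y\rangle$ is standard Gaussian. The numbers $\langle u_i,a_{i,k}\rangle$ have range at least $\ell$. Lemma D.1 applies with $L/\ell^2=144/\nu^2$, and (15) yields
$$\delta\ge\frac\omega8K^{-33-768\cdot144/\nu^2}.$$
Finally, $\mathcal D=e^{-2R+2\delta}\ge e^{-2R}(1+2\delta)$. Since $K\ge2$, factors depending only on $R$ can be absorbed into $C'$. ∎
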